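# Efficient Robust Learning from Discriminative Feature Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from discriminative feature feedback, a teacher who corrects a prediction also names a feature that tells two examples apart. This feedback makes rich concept classes learnable in polynomial time. When the teacher errs on a fraction $\epsilon$ of the examples, however, the known efficient algorithms guarantee only an error of $m\epsilon$, where $m$ is the size of the teacher's representation. We show that for every fixed $\gamma>0$, an error of $(1+\gamma)\epsilon+\eta$ can be reached in time polynomial in $m$ and $1/\eta$, under any distribution and with no dependence on the number of features. We also show that, under a standard assumption on local pseudorandom generators, the degree of the polynomial must grow as $\gamma\to0$. This answers a question of Sabato (2023). For adversarial streams we obtain an analogous mistake bound, provided that the learner may pay one mistake to have two past examples compared.

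## 1 Introduction

An annotator who corrects a label can often say what the learner overlooked. Dasgupta et al. (2018) formalized one version of this as *discriminative feature feedback*. The learner justifies each prediction by pointing to an earlier example. When the prediction is wrong, the teacher names a feature on which the two examples differ. If the answers come from a representation with $m$ components, such as the leaves of a decision tree, then a simple and efficient algorithm makes $O(m^2)$ mistakes, however many features there are.

Dasgupta and Sabato (2020) allowed *exceptions*: examples on which the teacher's labels and features are arbitrary. With $k$ exceptions, their mistake bound is quadratic in $k$. On an i.i.d. stream with exception rate $\epsilon$, their limiting mistake rate is of order $m^2\epsilon$ in the worst case. Sabato (2023) improved the mistake bound to $m(m-1)+mk$, which gives a limiting rate of $m\epsilon$. She obtained $2m(m-1)+6k$ expected mistakes when no two components share a label. She also gave an inefficient algorithm that approaches the rate $\epsilon$ with polynomially many examples, and asked whether an efficient algorithm can do the same. Later work studies general classes of teachers (Bar Oz et al., 2025) and the power of randomization for such classes (Iverson et al., 2026).

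To our knowledge, $m\epsilon$ is still the best polynomial-time guarantee for general representations. It says nothing once $\epsilon\ge 1/m$. It has therefore been unclear whether the computational benefit of feature feedback survives any constant rate of teacher errors.

**Our contributions.** Our main result (Theorem 8) is that it does. In the original protocol, for every fixed $\gamma>0$, a polynomial-time learner reaches error $(1+\gamma)\epsilon+\eta$. This holds for any distribution, exception rate and number of labels.

Second, we show that this form of guarantee is the best possible (Theorem 1). Under a standard assumption, no learner reaches error $\epsilon+\gamma$ in time $f(\gamma)m^{O(1)}$, whatever the function $f$. Sabato's question thus has a positive answer for each fixed accuracy, and a negative one if the running time must also be polynomial in $1/\gamma$.

Third, on adversarial streams we obtain $(1+\gamma)k+\mathrm{poly}(m)$ expected mistakes in polynomial time, if the learner may request a comparison of two past examples at the price of one mistake (Theorem 2). We present this algorithm first, since the main algorithm builds on it.

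Earlier efficient algorithms maintain a list of conjunctions, and one exception can spoil a conjunction that took $m$ mistakes to build. Our algorithms instead learn a communication protocol for finding a discriminative feature. They turn it into a classifier by a real-valued, multi-label form of the construction of Karchmer and Wigderson (1990). Each example follows one path in the protocol tree, so each exception is charged once. An entropy argument shows that depth $O(\log m)$ suffices. The main difficulty is that a path needs many comparisons with past examples, and the original protocol offers none of these. We simulate them using fresh examples, at a cost that grows by only a constant factor per level.

Several other ingredients are borrowed. Competing with the prunings of a tree follows Helmbold and Schapire (1997). The entropy argument is of the kind used for regularity lemmas (Tao, 2006). Our coordinated sampling of features is a variant of min-wise hashing (Broder, 1997). Subsampled updates were used in this model by Sabato (2023), and the hardness proof follows the approach of Daniely and Vardi (2021).

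## 2 Preliminaries

We use the model of Dasgupta and Sabato (2020). Let $\mathcal X$ be a domain, $c^*:\mathcal X\to\mathcal Y$ the teacher's labeling, and $\Phi$ a set of Boolean features closed under negation. For simplicity, $\mathcal X$ and $\Phi$ are countable.

A *representation* of size $m$ is a cover $G_1,\dots,G_m$ of $\mathcal X$ by components with labels $\ell_1,\dots,\ell_m$. Whenever $\ell_i\ne\ell_j$, it includes a feature $\phi_{ij}=\neg\phi_{ji}$ that is true on $G_i$ and false on $G_j$. There is a set $M\subseteq\mathcal X$ of exceptions. Each $x\notin M$ has an index $g(x)\in[m]$ with $x\in G_{g(x)}$ and $c^*(x)=\ell_{g(x)}$. For $x\in M$ we put $g(x)=0$. The learner knows $m$ and $\mathcal Y$, but not the representation or $M$. We assume $2\le|\mathcal Y|\le m$, increasing $m$ if necessary.

The learner starts with one labeled example. Each round proceeds as follows.

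- An example $z$ arrives.
- The learner predicts a label, and gives an earlier example $x$ with that label as its explanation.
- If the prediction is wrong, the teacher reveals $c^*(z)$ and a feature $\psi(x,z)$, which we orient to be true on $x$ and false on $z$.

Thus the learner always finds out $c^*(z)$. We write $\psi(x,z)=\bot$ when the labels agree. If they differ and neither example is an exception, then $\psi(x,z)=\phi_{g(x)g(z)}$. Otherwise the feature is an arbitrary fixed function of the pair. Our learners only evaluate features and point to examples, so random labels and exceptions can be modeled by hiding the teacher's coins inside the example.

In the *adversarial setting*, the examples may be chosen adaptively, and at most $k$ rounds present an exception. In the *stochastic setting*, they are i.i.d., and $M$ has probability $\epsilon$. The error of a classifier is its probability of disagreeing with $c^*$. A *comparison query* returns $\psi(x,x')$ for two past examples. Such queries are not part of the original protocol.

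Evaluating a feature, comparing feature names, arithmetic, and sampling a standard random variable each take unit time.

We use two standard facts. First, consider the Hedge algorithm with $r+1$ experts and losses in $[0,1]$, tuned for at most $W$ updates. Its total weighted-average loss exceeds that of any expert by at most $\sqrt{W\ln(r+1)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Second, let $X_1,X_2,\dots\in\{0,1\}$ have conditional means $q_1,q_2,\dots$ given the past. With probability at least $1-e^{-\kappa}$ each, the following hold for all $n$:
$$\sum_{t\le n}q_t\le2\sum_{t\le n}X_t+2\kappa,\qquad \sum_{t\le n}X_t\le2\sum_{t\le n}q_t+\kappa. \tag{1}$$
This is Ville's inequality for the supermartingales $\exp\sum(q_t/2-X_t)$ and $\exp\sum(X_t-2q_t)$.

## 3 The limits of efficient learning with exceptions

We first determine what kind of guarantee can be hoped for. We use the following assumption on the generator of Goldreich (2000), in the form given by Daniely and Vardi (2021).

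**Assumption A.** For every $s>1$ there are a constant $a$ and a predicate $P:\{0,1\}^a\to\{0,1\}$ with the following property. Let $z\in\{0,1\}^n$ be uniform, and let $S_1,\dots,S_{n^s}$ be independent uniform $a$-tuples of distinct elements of $[n]$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes $(P(z_{S_t}))_t$ from uniform bits with advantage greater than $1/3$.

**Theorem 1.** *Under Assumption A, for every $c\ge1$ and $\epsilon_0\in(0,1]$ there are $\gamma>0$ and a finite label set such that the following holds. No polynomial-time learner that uses $O(m^c)$ rounds outputs a polynomial-time classifier with expected error at most $\epsilon+\gamma$ on every stochastic problem with $\epsilon\le\epsilon_0$. This is so even if $\mathcal X\subseteq\{0,1\}^m$, the features are literals, and comparison queries are free.*

The proof is in the appendix. The constant in $O(m^c)$ may depend on $\gamma$. Hence the exponent of $m$ in the running time of any learner must be unbounded as $\gamma\to0$. The next two sections give algorithms of this form.

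## 4 Efficient feature feedback in an adversarial setting

In this section the learner may make comparison queries. We give an algorithm, `TreeDFF`, with the following guarantee.

**Theorem 2.** *For every $\gamma\in(0,1]$ there is a constant $C$ such that `TreeDFF` takes time $m^C$ per round, and on every adversarial stream with at most $k$ exceptions,*
$$\mathbb E[\text{mistakes}+\text{comparison queries}]\le(1+\gamma)k+m^C.$$

### 4.1 Efficient algorithm for the adversarial setting

**Parameters.** Let
$$\alpha=\gamma/8,\quad\theta=\alpha/100,\quad p=10^{-6}\theta^2,\quad\tau=\theta p^2,\quad r_0=\lceil1/\alpha\rceil.$$
For an integer $L$, let
$$R=L^4,\quad B=2R^{r_0}+1,\quad Q=\lceil2B/(\theta p)\rceil,\quad\zeta=1/(8QR).$$
Since $Q$ is polynomial in $L$, we can fix $L$ so that
$$L\ge200r_0/p\quad\text{and}\quad2^{(4-L)\tau}\le Q^{-20}.\tag{2}$$
All these constants depend only on $\gamma$, and $O(\cdot)$ below may hide them. Let $D=O(\log m)$ be the least integer with
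$$D-1\ge\frac{\ln(m+1)}{\theta p\zeta^2}\quad\text{and}\quad Q^{D/4}\ge Qm^{r_0}.\tag{3}$$
Finally, let $r=\min(r_0,|\mathcal Y|)$ and $W_d=Q^{2D-d}$.

**Trees.** The learner keeps a tree of depth $D$ for each set $S$ of $r$ labels. A node at depth $d$ has *capacity* $W_d$, and is *full* once it has received that many examples. Its children sit in *slots*, one at a time per slot. A node $v$ at depth $d<D$ goes through two phases.

- During the *opening phase*, which lasts for its first $W_{d+1}$ examples, it has a single slot.
- It then draws a *split*, consisting of a Boolean function $f_v$ and a possibly randomized *message rule* $\sigma_v:\mathcal X\to[R]$. During the *main phase* that follows, it uses a new slot for each pair $(b,\mathbf a)\in\{0,1\}\times[R]^S$.

A node therefore has at most $B$ slots in all. Each new slot starts with a new node.

**Scores.** Each node $v$ gives a score $s_v(x,y)\in[0,1]$ to each $y\in S$. The score is the Hedge average of the scores of the node's experts, with Hedge tuned to the node's capacity. There are $r$ constant experts, each giving score 1 to one label and 0 to the others. At depth $d<D$ there is also a *delegating* expert. In the opening phase it copies the child's scores. In the main phase its score is
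$$\max_{a\in[R]}\ \min_{\mathbf a:\,\mathbf a(y)=a}\ s_{v[f_v(x),\mathbf a]}(x,y),\tag{4}$$
where $v[b,\mathbf a]$ is the current child in slot $(b,\mathbf a)$. One may think of one player per label, each sending a message in $[R]$, with the slot recording all the messages. Evaluating (4) does not require $\sigma_v$.

The overall score $s(x,y)$ is the minimum of $s_v(x,y)$ over the current roots $v$ whose label set contains $y$. The learner predicts each label $y$ with probability at least
$$\min\Big\{1,\frac{(s(x,y)-\alpha)_+}{1-2\alpha}\Big\},\tag{5}$$
assigning any remaining probability arbitrarily. Any past example with the predicted label serves as the explanation. If there is none, the learner predicts the initial example's label instead. This costs at most $m$ extra mistakes in total.

> **Procedure** `Train`$(x,y)$
>
> 1. If $s(x,y)\ge1-\alpha$, return. Otherwise call $x$ a *training example*, and start at a root attaining the minimum $s(x,y)$.
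> 2. Descend to depth $D$. From a node in its opening phase, go to its child. At a node $v$ in its main phase, compute $a=\sigma_v(x)$, and go to a child attaining the minimum in (4) for this $a$. Ties are broken by a fixed rule.
> 3. Each node on the path *receives* $x$ and updates Hedge. An expert's loss is one minus its score for $(x,y)$, evaluated before any update.
> 4. Each node that has just completed its opening phase draws a split. Then each full node is replaced by a new node, and its subtree is retired.

In each round, `TreeDFF` predicts by (5). It then calls `Train` on the labeled example with probability $q=\alpha^2/(4D)$.

To draw a split, a node picks independent uniform examples $u,u'$ from its opening phase, and a uniformly random function $\chi:\Phi\cup\{\bot\}\to[R]$. It sets
$$f_v=\psi(u,u'),\qquad\sigma_v(x)=\chi(\psi(x,u')),\tag{6}$$
with $f_v\equiv0$ if $\psi(u,u')=\bot$. Here and later, random objects indexed by $\Phi$ are sampled lazily, but analyzed as if drawn at once.

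### 4.2 Mistake bound for the adversarial setting

Lemmas 3–7 hold for any way of drawing splits and any $D$ satisfying (3). We will use them again in Section 5. First, we check that the prediction rule is valid.

**Lemma 3.** *The numbers in (5) sum to at most 1. The rule errs on $(x,y)$ with probability at most $(1-\alpha-s(x,y))_+/(1-2\alpha)$.*

*Proof.* We claim that $\sum_{y\in S}s_v(x,y)\le1$ at every node. By induction from the leaves, it suffices to check this for (4). Let $\mathbf a^*(y)$ be a maximizer in (4) for the label $y$. For every $y$, the score (4) is at most the score given by the single child $v[f_v(x),\mathbf a^*]$. This proves the claim.

It follows that the overall scores of any $r$ labels sum to at most 1. Since $r=|\mathcal Y|$ or $r\ge1/\alpha$, at most $r$ scores exceed $\alpha$, and these sum to at most 1. If at least two scores exceed $\alpha$, the numerators in (5) sum to at most $1-2\alpha$. Otherwise at most one term is nonzero. The error bound is immediate from (5). ∎

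Fix a finite run. Let $N$ be the number of training examples, and let $k'$ be the number of exceptions among them. Let $\mathrm{Loss}$ be the sum of $1-s(x,y)$ over the training examples, and put $V=N+m^rW_0$. Sums over nodes include all nodes ever created.

Call a node *inner* if its depth is in $\{1,\dots,D-1\}$. For a node $v$ of depth less than $D$, let $P_v$ be the empirical distribution of the pair ($g(x)$, the slot to which $x$ was sent) over the examples it received. Call an inner node *quiet* if it is full and $P_v$ is at total variation distance less than $\zeta$ from the product of its marginals. Let $U$ be the total capacity of the inner nodes that are not quiet. We next show that $U$ is small.

**Lemma 4.** *The nodes at any one depth have total capacity at most $2V$, and $U\le2\theta p(D-1)V$.*

*Proof.* Let $c_d$ be the total capacity at depth $d$. Full nodes contribute at most $N$. Each root position and each slot holds at most one node that never becomes full. So $c_0\le V$, and at depth $d\ge1$ the non-full nodes contribute at most $Bc_{d-1}/Q$. By induction, $c_d\le2V$. The non-full nodes at each depth $d\ge1$ therefore contribute at most $2BV/Q\le\theta pV$.

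Let $N_v$ be the number of examples received by $v$, and let $H_v$ be the empirical entropy of $g(x)$ on them. Put $\mathcal H_d=\sum N_vH_v$, summing over the nodes at depth $d$. The children of $v$ partition its examples at least as finely as its slots do. Hence
$$\mathcal H_d-\mathcal H_{d+1}\ge\sum_{v\text{ at depth }d}N_v\,\mathrm{MI}(P_v),$$
where $\mathrm{MI}$ denotes mutual information. By Pinsker's inequality, a full inner node that is not quiet has $\mathrm{MI}(P_v)\ge2\zeta^2$. Since $\mathcal H_0\le N\ln(m+1)$, such nodes have total capacity at most $N\ln(m+1)/(2\zeta^2)\le\theta p(D-1)V$. ∎

For a node that has completed its opening phase, let $\mu_v$ be the empirical distribution of $g(x)$ during that phase. Let $\bar\mu_v$ be the first marginal of $P_v$. At a quiet node the opening slot has probability $1/Q$, so
$$|\mu_v(A)-\bar\mu_v(A)|\le Q\zeta=\frac1{8R}\quad\text{for all }A\subseteq\{0,\dots,m\}.\tag{7}$$

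Call an inner node *mixed* if it has completed its opening phase and $\mu_v\{i\ge1:\ell_i\ne y\}\ge\theta$ for every $y\in S$. Let $Z$ be the total capacity of the mixed nodes. The next lemma reduces the mistake bound to a bound on $Z$.

**Lemma 5.** $\mathrm{Loss}\le k'+4\theta V+Z/(D-1)$.

*Proof.* By step 2 of `Train`, the delegating expert's loss on an example is at most the loss of the child that receives it. Fix $d\in\{1,\dots,D-1\}$, and a label $y_v$ for each node $v$ at depth $d$. Compare Hedge with the delegating expert at smaller depths, and with the constant $y_v$ at depth $d$. By Lemma 4, the regret terms sum to at most
$$\sum_{l=0}^D2V\sqrt{\ln(r+1)/W_l}\le4V\sqrt{\ln(r+1)/Q^D}\le\theta V.$$
So $\mathrm{Loss}$ is at most $k'+\theta V$ plus the number of non-exceptions whose label differs from $y_v$, where $v$ is their node at depth $d$.

If $v$ is quiet and not mixed, (7) lets us choose $y_v$ so that $v$ received at most $2\theta W_d$ such examples. These nodes contribute at most $2\theta N$ in total. Every other node contributes at most its capacity. Averaging over $d$ gives $\mathrm{Loss}\le k'+3\theta V+(U+Z)/(D-1)$. Now apply Lemma 4. ∎

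It remains to show that a mixed node has a fair chance of not being quiet. Call a feature $\phi$ *rare* at $v$ if
$$\mu_v\{i\ge1:\phi\text{ is true on all of }G_i\}<1/R.$$
Call it *balanced* if neither $\phi$ nor $\neg\phi$ is rare.

A *signature* for $v$ is a set $I\subseteq[m]\cap\operatorname{supp}\mu_v$, together with values $\xi_i\in[R]$ for $i\in I$, such that
$$\mu_v(I)\ge p\quad\text{and}\quad\mu_v\{i\in I:\xi_i=a\}\le2/L^2\ \text{ for all }a\in[R].$$
An example $x$ received in the main phase is *eligible* if $g(x)\in I$. It is a *hit* if, in addition, its message was $\xi_{g(x)}$.

**Lemma 6.** *Let $v$ be a quiet node at depth $d$. Then $f_v$ is not balanced. For any signature, $v$ has at least $3pW_d/4$ eligible examples and at most $pW_d/(64L)$ hits.*

*Proof.* For some $b\in\{0,1\}$, the slots $(b,\cdot)$ have total probability at least $1/4$. If $f_v$ were balanced, then by (7) the components on which $f_v\equiv1-b$ would have $\bar\mu_v$-mass at least $7/(8R)$. The event that such a component is paired with such a slot has probability 0 under $P_v$. Under the product of the marginals its probability would be at least $7/(32R)>\zeta$, a contradiction.

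By (7), the fraction of eligible examples is at least $p-1/(8R)-1/Q\ge3p/4$.

A hit from component $i$ goes to a slot $(b,\mathbf a)$ with $\mathbf a(\ell_i)=\xi_i$. For a fixed slot, the indices $i\in I$ satisfying this equation have $\mu_v$-mass at most $2r/L^2$. By (7), quietness and (2), the fraction of hits is at most
$$2r/L^2+1/(8R)+\zeta\le3r_0/L^2\le p/(64L).\qquad∎$$

Next, we show that a mixed node has many balanced features or many rare ones, and that rare features yield signatures. Call $(i,j)$ *opposed* if $i,j\ge1$ and $\ell_i\ne\ell_j$.

**Lemma 7.** *Let $v$ be mixed.*

*(a) Draw $i,j$ independently from $\mu_v$. At least one of the following events has probability at least $\theta^2/3$: the pair is opposed and $\phi_{ij}$ is balanced; the pair is opposed and $\phi_{ij}$ is rare.*

*(b) Let $I\subseteq[m]\cap\operatorname{supp}\mu_v$ be a random set with $\mathbb E\mu_v(I)\ge4p$. Suppose that each $i\in I$ comes with a rare feature $\phi_i$ that is true on $G_i$. If $\chi$ is an independent uniformly random function into $[R]$, then $I$ and the values $\xi_i=\chi(\phi_i)$ form a signature with probability at least $p$.*

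*Proof.* (a) Since $v$ is mixed, the pair is opposed with probability at least $\theta^2$. For an opposed pair, either $\phi_{ij}$ is balanced, or $\phi_{ij}$ is rare, or $\phi_{ji}$ is rare. The last two events are equally likely.

(b) With probability at least $3p$ we have $\mu_v(I)\ge p$. Condition on $I$ and its features. By rarity, the indices that share any one feature have mass less than $1/R$. Distinct features collide under $\chi$ with probability $1/R$. Hence
$$\mathbb E_\chi\sum_a\mu_v\{i\in I:\xi_i=a\}^2\le2/R.$$
With probability at least $1/2$, the sum is at most $4/R=(2/L^2)^2$. ∎

We call the two alternatives in (a) the *balanced case* and the *rare case*.

*Proof of Theorem 2.* Condition on the run up to the moment when a mixed node $v$ draws the split (6). In the balanced case, $f_v$ is balanced with probability at least $\theta^2/3\ge p$.

In the rare case, put $j=g(u')$. Let $I$ consist of the $i\in\operatorname{supp}\mu_v$ for which $(i,j)$ is opposed and $\phi_{ij}$ is rare, and let $\phi_i=\phi_{ij}$. Then $\mathbb E\mu_v(I)\ge\theta^2/3\ge4p$. By Lemma 7(b), we obtain a signature with probability at least $p$, and every eligible example will be a hit.

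In both cases Lemma 6 shows that, with probability at least $p$, the node is not quiet however the stream continues. Summing over mixed nodes gives $p\,\mathbb EZ\le\mathbb EU$. Since $\mathbb Ek'\le qk$, Lemmas 4 and 5 yield
$$\mathbb E\,\mathrm{Loss}\le qk+6\theta\,\mathbb EV\le qk+\tfrac\alpha2\mathbb EN+m^rW_0.$$
Each round is passed to `Train` independently with probability $q$. By Lemma 3, the expected number of mistakes is therefore at most
$$m+\frac{\mathbb E[\mathrm{Loss}-\alpha N]}{q(1-2\alpha)}\le m+(1+3\alpha)\Big(k+\frac{m^rW_0}q\Big).$$
Also $\mathrm{Loss}\ge\alpha N$, so $\mathbb EN\le(2/\alpha)(qk+m^rW_0)$. A training example causes at most $2D$ queries. Their expected number is thus at most $\alpha k+4Dm^rW_0/\alpha$.

Finally, at most $2m^rB^D$ nodes are current at any time, and each stores $O(W_0)$ items. Since $D=O(\log m)$, the additive terms and the time per round are $m^{O(1)}$. ∎

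## 5 Efficient feature feedback in a stochastic setting

We now return to the original protocol, which has no comparison queries. We give an algorithm, `StTreeDFF`, and prove our main result.

**Theorem 8.** *For every $\gamma\in(0,1]$ there is a constant $C$ such that the following holds for every stochastic problem and every $\eta\in(0,1]$. Given $m$ and $\eta$, `StTreeDFF` uses at most $(m/\eta)^C$ rounds and operations. It outputs a randomized classifier, which can be evaluated in time $(m/\eta)^C$, with expected error at most*
$$(1+\gamma)\epsilon+\eta.$$

The algorithm does not need to know $\epsilon$. If the classifier is used for the rest of a stream of length $n$, the expected mistake rate is at most $(1+\gamma)\epsilon+\eta+2(m/\eta)^C/n$.

### 5.1 Efficient algorithm for the stochastic setting

Let $D=O(\log(m/\eta))$ be the least integer satisfying (3) and $Q^{-D}\le\eta/4$. Let $T=Q^{4D}$ and $K=(2^{L+6}Q^2)^2$.

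`StTreeDFF` runs for $T$ *steps*. In step $t$ it takes a fresh example $x_t$, learns its label, and calls `Train`. Further rounds of the protocol are spent inside `Train` to draw splits and compute messages. The state of the trees before each step is stored. The output is the rule (5) for the state before a uniformly random step.

We must replace (6). An example $x$ cannot be compared with a stored partner $u'$, but it can serve as the explanation for fresh examples. We keep those fresh examples that would have reached the node.

To *replay step $t$* on a labeled example means to run steps 1 and 2 of `Train` on it, using the state stored before step $t$. Messages are computed afresh, and nothing is updated. A fresh example and its replayed path have the same joint distribution that $x_t$ and its path had, given the history before step $t$.

Let $v$ be a node at depth $d<D$, and let $u_0,\dots,u_d=v$ be the path from its root. Let $t_v$ be the step at which its opening phase ends, and put $w=W_{d+1}$. A *batch of size $h$ for $x$* is collected as follows. For each $t\le t_v$, take a $\mathrm{Poisson}(h/w)$ number of fresh examples $z$, called *candidates*, and tag them with $t$. On each one, predict $c^*(x)$ with explanation $x$. This reveals its label and its *answer* $\psi(x,z)$. To replay a candidate means to replay the step in its tag, stopping when it reaches $v$ or leaves the path $u_0,\dots,u_d$.

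**Drawing a split.** Take candidates as for a batch of size 1, learning only their labels, and replay them. If exactly one candidate $u$ reaches $v$, collect a batch of size 1 for $u$ and replay it. If exactly one candidate $u'$ of this batch reaches $v$, and $\psi(u,u')\ne\bot$, set $f_v=\psi(u,u')$. In all other cases set $f_v\equiv0$.

Next, for every power of two $h\le Q^D$, draw a set $A_h\subseteq\Phi$ that contains each feature independently with probability $1/h$. Also draw a uniformly random $\chi:\Phi\to[R]$. These objects stay fixed for the node, and define its message rule.

> **Message rule** $\sigma_v(x)$
>
> 1. For each power of two $h\le Q^D$, collect a batch of size $h$ for $x$. Keep the candidates whose answer lies in $A_h$ and whose replay starts at $u_0$.
> 2. For $l=0,\dots,d-1$:
>    - Discard each candidate whose answer is not shared by another remaining candidate in its batch.
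>    - If more than $K^{d-l}$ candidates remain in total, *abort* and return 1.
>    - Continue each remaining replay for one level, and keep the candidates that reach $u_{l+1}$.
> 3. List the pairs $(h,\phi)$ such that at least two remaining candidates in batch $h$ have answer $\phi$. Return $\chi(\phi)$ for a uniformly random listed pair, or 1 if the list is empty.

The shared sets $A_h$ make examples from the same component tend to list a common feature, although they meet different candidates. The early discarding keeps the recursion affordable.

### 5.2 Error bound for the stochastic setting

We first bound the cost.

**Lemma 9.** *The expected number of rounds and operations of `StTreeDFF` is $2^{O(D)}$.*

*Proof.* Let $C_d$ bound the number of message computations caused by one message at depth $d$, including itself. The abort rule gives $C_d\le1+\sum_{l<d}K^{d-l}C_l$. By induction, $C_d\le(3K)^d$.

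Apart from its recursive calls, each message or split takes at most $2T$ candidates in expectation, since $w\ge Q^D$. A step computes at most $D$ messages and $D$ splits directly, and each candidate of a split needs at most $D$ messages. Evaluating the scores of a stored state takes $O(m^rB^D)$ operations. All these quantities are $2^{O(D)}$. ∎

We identify a node by its *address*: the label set, the ordinal number of its root among the roots for that set, and a slot and an ordinal number within that slot for each further level. There are at most $m^r(T+1)$ root addresses, and at most $B(Q+1)\le Q^2$ choices per level. So there are at most $Q^{7D}$ addresses.

Write $\mathbb P_t$ for probability given the history before step $t$. For a node $v$ as above, define
$$\lambda_l=\frac1w\sum_{t\le t_v}\mathbb P_t[x_t\text{ reaches }u_l],\qquad\pi(j)=\frac1w\sum_{t\le t_v}\mathbb P_t[x_t\text{ reaches }v,\ g(x_t)=j].$$
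In a batch of size $h$, the number of candidates whose replay would reach $u_l$ is Poisson with mean $h\lambda_l$. The number from component $j$ whose replay would reach $v$ is Poisson with mean $h\pi(j)$.

Call $j\ge1$ *heavy* if $\mu_v(j)\ge Q^{-D/2}$. By (3), the other components have total mass at most $mQ^{-D/2}\le\theta^2/24$. Call an inner node that has completed its opening phase *regular* if
$$\lambda_d\le4,\qquad\lambda_l\le4Q^{d-l+1}\ \text{ for }l<d,\qquad\pi(j)\ge\mu_v(j)/4\ \text{ for heavy }j.$$
Regularity is determined before the split is drawn. We will see that it holds at all such nodes with high probability.

Exceptions can crowd the list with arbitrary features. Say that a message computation *overflows* if it aborts or lists more than $L$ pairs. Say that $x\in\mathcal X$ *jams* a regular node $v$ if, given the history up to and including its split, $\sigma_v(x)$ overflows with probability greater than $1/8$. The next lemma shows that this is very unlikely.

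**Lemma 10.** *Fix $x$, and condition on the history before a regular node $v$ draws its split. Then $x$ jams $v$ with probability at most $2^{4-L}$.*

*Proof.* We bound the probability of an overflow over both the sets $A_h$ and the message computation. For the analysis, imagine that every candidate is replayed in full.

Let $X_{l,h,\phi}$ count the candidates in batch $h$ that have answer $\phi$ and reach $u_l$. It is Poisson with mean $hF_l(\phi)$, for numbers $F_l(\phi)$ satisfying $\sum_\phi F_l(\phi)\le\lambda_l$. For fixed $l$, these variables are independent. Put
$$Y_l=\sum_h\sum_{\phi\in A_h}\sqrt{X_{l,h,\phi}}\ \mathbb I[X_{l,h,\phi}\ge2].$$
If $X$ is Poisson with mean $\lambda$, then $\mathbb E[\sqrt X\,\mathbb I[X\ge2]]\le\min(\sqrt\lambda,\lambda^2)$. This follows from Jensen's inequality and from $\mathbb E[X(X-1)]=\lambda^2$. Summing two geometric series over the powers of two gives
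$$\mathbb EY_l\le\sum_{\phi:F_l(\phi)>0} F_l(\phi)\sum_h\min\big((hF_l(\phi))^{-1/2},\,hF_l(\phi)\big)\le6\lambda_l.$$

At most $Y_l^2$ candidates remain at the abort test of level $l$. By Markov's inequality and regularity, the probability of an abort is at most
$$\sum_{s\ge1}24Q^{s+1}K^{-s/2}\le24\sum_{s\ge1}2^{-(L+6)s}\le2^{-L}.$$

Without an abort, the list consists exactly of the pairs $(h,\phi)$ with $\phi\in A_h$ and $X_{d,h,\phi}\ge2$. The number of such pairs is a sum of independent indicators, with mean at most $\mathbb EY_d\le24$. It exceeds $L$ with probability at most $24^L/L!\le2^{-L}$.

An overflow thus has probability at most $2^{1-L}$, and Markov's inequality completes the proof. ∎

The examples that reach a node may depend on its split, so Lemma 10 cannot be applied to them directly. We instead take a union bound over paths. Let $J_v$ be the number of examples that $v$ receives in its main phase and that jam it, and let $J=\sum_vJ_v$.

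**Lemma 11.** $\mathbb EJ\le2\theta p^2(D-1)\,\mathbb EV$.

*Proof.* Fix $x$ and a set of $s$ addresses. Splits are drawn one at a time, and whether $x$ jams a node is settled when its split is drawn. By Lemma 10, the probability that $x$ jams all $s$ nodes is at most $2^{(4-L)s}$. By (2), the probability that $x$ jams at least $\tau D$ nodes on some path is at most
$$Q^{7D}\,2^D\,2^{(4-L)\tau D}\le Q^{-12D}.$$
The example $x_t$ is independent of the splits drawn before step $t$, so the same bound applies to the nodes that receive it in their main phase. Therefore
$$\mathbb EJ\le\tau D\,\mathbb EN+DTQ^{-12D}\le\tau D\,\mathbb EV\le 2\theta p^2(D-1)\,\mathbb EV.\qquad∎$$

Next, we show that the new splits can play the role of (6).

**Lemma 12.** *Condition on the history before a regular mixed node $v$ draws its split. With probability at least $p$, the split is* successful, *meaning that one of the following holds:*

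*(i) $f_v$ is balanced;*

*(ii) there is a signature such that every $x$ with $g(x)\in I$ that does not jam $v$ has $\sigma_v(x)=\xi_{g(x)}$ with probability at least $1/(8L)$.*

*Proof.* Consider the balanced case of Lemma 7(a). For heavy $i$ and $j$, the split finds $u,u'$ with $g(u)=i$ and $g(u')=j$ with probability
$$e^{-2\lambda_d}\pi(i)\pi(j)\ge e^{-8}\mu_v(i)\mu_v(j)/16.$$
The opposed pairs of heavy components with a balanced feature have mass at least $\theta^2/4$. So (i) holds with probability at least $e^{-8}\theta^2/64\ge p$.

Now consider the rare case. For $i\in[m]\cap\operatorname{supp}\mu_v$, let
$$\beta_i(\phi)=\mu_v\{j\text{ heavy}:(i,j)\text{ is opposed and }\phi_{ij}=\phi\},\qquad\rho_i=\sum_{\phi\text{ rare}}\beta_i(\phi).$$
Then $\rho_i\le1$ and $\sum_i\mu_v(i)\rho_i\ge\theta^2/4$. When $\beta_i(\phi)>0$, let $h_i(\phi)$ be the least power of two that is at least $4/\beta_i(\phi)$. It satisfies $h_i(\phi)<8/\beta_i(\phi)\le Q^D$.

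Let $I$ be the set of $i$ for which some rare $\phi$ with $\beta_i(\phi)>0$ lies in $A_{h_i(\phi)}$. Let $\phi_i$ be the first such feature in a fixed order. Then
$$\mathbb P[i\in I]\ge1-e^{-\rho_i/8}\ge\rho_i/16,$$
so $\mathbb E\mu_v(I)\ge\theta^2/64\ge4p$. By Lemma 7(b), $I$ and the values $\xi_i=\chi(\phi_i)$ form a signature with probability at least $p$.

Suppose that $g(x)=i\in I$, and let $h=h_i(\phi_i)$. Every candidate from a component $j$ with $\phi_{ij}=\phi_i$ has answer $\phi_i$. By regularity, $X_{d,h,\phi_i}$ is Poisson with mean at least $h\beta_i(\phi_i)/4\ge1$. It is therefore at least 2 with probability at least $1-2/e>1/4$. If $x$ does not jam $v$, then with probability at least $1/8$ this happens without an overflow. In that case $(h,\phi_i)$ is listed, and it is chosen with probability at least $1/L$. ∎

*Proof of Theorem 8.* Let $\kappa=20D\ln Q$, and note that $\kappa\le Q^{D/2}/2$. For each split satisfying (ii), fix a witnessing signature when the split is drawn. For every address, apply (1) as follows.

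- Apply the first inequality to the events that $x_t$ reaches the node.
- For each $j\in[m]$, apply the second inequality to the events that $x_t$ reaches the node and $g(x_t)=j$.
- If the split satisfies (ii), apply the first inequality to the hits among the eligible examples that do not jam the node. Their conditional probabilities are at least $1/(8L)$, since every message uses fresh examples.

There are at most $Q^{8D}$ inequalities. The event $\mathcal E$ that they all hold thus has probability at least $1-Q^{-12D}$.

On $\mathcal E$, every inner node that completes its opening phase is regular. Indeed, by step $t_v$ the node $v$ has received $w\ge Q^D$ examples, and $u_l$ has received at most $W_l$. Hence
$$w\lambda_d\le2w+2\kappa,\qquad w\lambda_l\le2W_l+2\kappa,\qquad w\mu_v(j)\le2w\pi(j)+\kappa,$$
where $\kappa\le w\mu_v(j)/2$ for heavy $j$.

Still on $\mathcal E$, let $v$ be a quiet node at depth $d$ with a successful split. By Lemma 6, (i) fails, so (ii) holds. Let $n_v$ be the number of its eligible examples that do not jam it. Lemma 6 and (1) give
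$$\frac{n_v}{8L}\le\frac{pW_d}{32L}+2\kappa.$$
Since $64L\kappa\le pW_d$, we get $n_v\le pW_d/2$. Lemma 6 also gives $n_v\ge3pW_d/4-J_v$. Hence $J_v\ge pW_d/4$.

So on $\mathcal E$, the nodes with successful splits have total capacity at most $U+4J/p$. By Lemma 12, their expected total capacity is at least $p$ times that of the regular mixed nodes. Outside $\mathcal E$, we use the fact that all inner nodes together have capacity at most $2VD\le4TD$. Lemmas 4 and 11 now give
$$\mathbb EZ\le\frac{\mathbb EU}p+\frac{4\,\mathbb EJ}{p^2}+\frac{8TD}pQ^{-12D}\le11\theta(D-1)\,\mathbb EV.$$
Since $\mathbb Ek'\le\epsilon T$, Lemma 5 yields
$$\mathbb E\,\mathrm{Loss}\le\epsilon T+15\theta\,\mathbb EV\le\epsilon T+\alpha\,\mathbb EN+m^rW_0.$$
Each $x_t$ is independent of the state before step $t$. By Lemma 3, the expected error of the output is therefore at most
$$\frac{\mathbb E[\mathrm{Loss}-\alpha N]}{(1-2\alpha)T}\le\frac{\epsilon+Q^{-D}}{1-2\alpha}\le(1+\gamma)\epsilon+\frac\eta2.$$

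Finally, stop the algorithm and output a constant if its cost exceeds $2/\eta$ times the bound of Lemma 9. By Markov's inequality, this adds at most $\eta/2$ to the expected error. The cost is then $2^{O(D)}=(m/\eta)^{O(1)}$ in the worst case, as is the time to evaluate (5). ∎

## 6 Conclusion

The computational benefit of discriminative feature feedback survives a constant rate of arbitrary teacher errors. In polynomial time, the factor $m$ in front of the exception rate can be replaced by any constant greater than one. Under Assumption A, the exponent of the running time must grow as this constant approaches one.

Our exponents are very large, and a practical algorithm with such a guarantee remains to be found. Theorem 8 uses the fact that the teacher's answer depends only on the pair being compared, and Theorem 2 uses comparison queries. We do not know whether either condition can be dropped. We also do not know whether time polynomial in both $m$ and $1/\gamma$ is possible when there are only two labels.

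## A Deferred proof

*Proof of Theorem 1.* Take $a$ and $P$ from Assumption A for $s=\lceil c\rceil+1$. We may assume $a\ge2$, by adding an unused argument to $P$. The labels are $0,1,\dots,a+1$. Put
$$\epsilon_1=\frac{\epsilon_0a}{a+1},\qquad\Gamma=\frac{\epsilon_02^{-a}}{a+1},\qquad\gamma=\Gamma/4.$$

For $u\in\{0,1\}^a$, let $\mathrm{first}(u)$ be the position of its first 1, or $a+1$ if there is none. Let
$$c_y=2^{-a}\sum_{u:\,\mathrm{first}(u)=y}(-1)^{P(u)}.$$
The sum has one term for $y=a+1$ and two terms for $y=a-1$. By parity, $|c_{a+1}-c_{a-1}|\ge2^{-a}$. Put $e_{a+1}=-e_{a-1}=\mathrm{sign}(c_{a+1}-c_{a-1})$, and $e_y=0$ for all other $y$. For a bit $b$, define a distribution on $[a+1]$ by
$$\nu_b(y)=\frac{1+(-1)^be_y}{a+1}.$$
The average of $\nu_0$ and $\nu_1$ is uniform. If $u$ is uniform and $y\sim\nu_{P(u)}$, then
$$\mathbb P[y=\mathrm{first}(u)]=\frac{1+\sum_ye_yc_y}{a+1}\ge\frac{1+2^{-a}}{a+1}.\tag{8}$$

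**The learning problem.** With probability $1-\epsilon_0$, the example is a special point $x^\circ$ with label 0. Otherwise it is a uniform pair $(S,\omega)$, where $S=(i_1,\dots,i_a)$ is a tuple of distinct elements of $[n]$ and $\omega\in\{0,1\}^n$. We encode an example by the $an$ bits $[i_y=v]$, the bits of $\omega$, and a flag for $x^\circ$. Let $m=(a+1)n+1$ be the number of bits.

Given $z\in\{0,1\}^n$, draw each label $c^*(S,\omega)$ independently from $\nu_{P(z_S)}$, once and for all. The representation has the following components, of which there are at most $m$:

- $\{x^\circ\}$, with label 0;
- $\{(S,\omega):\mathrm{first}(z_S)=a+1\}$, with label $a+1$;
- $G_{y,v}=\{(S,\omega):\mathrm{first}(z_S)=y,\ i_y=v\}$, with label $y$, for each $y\le a$ and each $v$ with $z_v=1$.

The flag separates $x^\circ$ from all other examples. The bit $[i_y=v]$ is true on $G_{y,v}$. It is false on every component with a larger label, because there $z_{i_y}=0$.

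The exceptions are the pairs whose label differs from $\mathrm{first}(z_S)$, so always $\epsilon\le\epsilon_0$. With probability $1-o(1)$, the weight of $z$ is within $n^{2/3}$ of $n/2$. For such $z$, the string $z_S$ is within $o(1)$ of uniform, and (8) gives
$$\mathbb E[\epsilon\mid z]\le\epsilon_1-\Gamma+o(1).$$

The teacher answers with the flag whenever $x^\circ$ is involved. Otherwise, let $x$ and $x'$ have labels $y<y'$, and let $v$ be the $y$-th index of $x$. The teacher answers with the bit $[i_y=v]$ if it separates the two examples, and with their first differing bit otherwise, negated as needed. On non-exceptions this agrees with the representation. The answer can be computed from the two labeled examples, without knowing $z$.

**The distinguisher.** Suppose that a learner as in the theorem exists. Given pairs $(S_t,b_t)$, a *trial* runs the learner, stopping it at its time and round bounds, and tests its classifier on one further example. Each example other than $x^\circ$ is produced from an unused pair $(S_t,b_t)$, with a fresh $\omega$ and a label drawn from $\nu_{b_t}$. All feature feedback and comparison queries are answered by the rule above. If two of these examples share the same $\omega$, which has probability $o(1)$, the trial counts as an error.

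If $b_t=P(z_{S_t})$, then apart from such a repetition the trial faithfully simulates the learning problem, with a freshly drawn $c^*$. For $z$ of typical weight and large $n$, it errs with probability at most
$$\epsilon_1-\Gamma+\gamma+o(1)\le\epsilon_1-\Gamma/2.$$
If the $b_t$ are uniform, the label of a test example other than $x^\circ$ is uniform on $[a+1]$ and independent of everything the learner sees. The trial then errs with probability at least $\epsilon_1$.

Run $\lceil100/\Gamma^2\rceil$ trials, which are independent given $z$. Report "pseudorandom" if the fraction of errors is below $\epsilon_1-\Gamma/4$. By Hoeffding's inequality, the advantage exceeds $0.9$ for large $n$. The distinguisher runs in polynomial time and uses $O(n^c)\le n^s$ pairs. This contradicts Assumption A. ∎
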